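# Randomized Reduction for Risk Minimization with Gaussian Guarantees from a Variance Bound Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

We study which random matrices can be used to reduce high-dimensional data for risk minimization. Sharp guarantees are known for Gaussian matrices. Fast operators, such as random hashing and subsampled Hadamard transforms, are usually analyzed one at a time through subspace embeddings, which costs constant or logarithmic factors. We prove that one elementary property suffices. Suppose that a random matrix estimates inner products without bias and with no more variance than a Gaussian matrix with $b$ rows. Then a stack of $s\le b$ independent copies is at least as accurate as a Gaussian matrix with $(s-L)b$ rows, where $L=\log_2\log_2 b+O(\log(s/\delta))$. The comparison holds in mean square, outside an event of probability $\delta$, for every data matrix and every target vector, with no constant factor. The leading term of $L$ is optimal. As consequences, all such operators asymptotically attain the optimal constant for randomized low-rank approximation, and they give spectrum-dependent excess risk bounds for both oblivious and non-oblivious reduction. For hashing, $O(\log\log m)$ universal hash functions with 4-wise independent signs suffice at a reduced dimension $m$ of optimal order.

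## Introduction

Randomized reduction makes high-dimensional learning cheaper in one of two ways. An oblivious method replaces each feature vector $\mathbf x$ by $A\mathbf x$, where $A$ is a random matrix with $m$ rows. A non-oblivious method multiplies the data matrix $X$ by a random matrix $\Omega$ with $m$ columns and projects the features onto the range of $X\Omega$.

Xu, Yang, Zhang, and Yang (2017) compared the two in terms of excess risk. For oblivious reduction with a Johnson–Lindenstrauss (JL) transform, they obtained a term of order $\sqrt{r/m}$ on data of rank $r$. For non-oblivious reduction (NOR), they obtained a bound that improves with the decay of the spectrum. This bound relies on a separate matrix approximation theorem for each operator, including random Gaussian (RG), subsampled randomized Hadamard transform (SRHT) and random hashing (RH). Each theorem has its own requirement on $m$.

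Their experiments, however, show little difference between these operators. The same observation recurs in numerical linear algebra. Epperly and Webber (2026) proved that Gaussian matrices are minimax optimal for randomized low-rank approximation. They found that fast operators empirically reach the same constants, and asked for a theoretical explanation. This raises a basic question: which property of a random matrix makes it as good as a Gaussian one?

We show that the variance of the estimated inner products is enough, once the operator is repeated a very small number of times. Our contributions are as follows.

1. A stack of independent blocks with Gaussian variance dominates a slightly smaller Gaussian matrix on every instance (Theorems 1 and 2). We assume no tail bound, no independence inside a block and nothing about the data.
2. The price is about $\log_2\log_2 b$ blocks, and it cannot be avoided (Theorem 3).
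3. Oblivious and non-oblivious reduction with any such stack have excess risk bounds of the same spectral form (Theorems 4 and 5). The matrix approximation error has the Gaussian constant (Theorem 6).

## Related Work

Most analyses of fast operators show that the operator embeds a $k$-dimensional subspace, or at least does not shrink it by more than a constant. Camaño et al. (2025) derived constant-factor guarantees from the one-sided property. Townsend and Wang (2026) showed that this property does not imply relative error. For fully random hashing at dimension $O(k)$, it holds with $O(\log k)$ hash functions (Tropp 2026), as does the two-sided property (Heidary 2026). It fails with a constant number (Huang, Rudelson, and Tikhomirov 2026), and Beretta et al. (2026) study the smallest number for which it holds. Yang (2026a) proved an embedding theorem for the rerandomized SRHT. The closest general result is that of Tropp (2025), who bounds the smallest eigenvalue of a sum of random positive semidefinite matrices from two moments. For stacks, it calls for $O(\log k)$ blocks and gives constant factors. Our proof does not need a constant lower bound on the smallest singular value.

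The matrix $K(I+\theta K)^{-1}$ in Theorem 1 is a known approximation to the residual of a Gaussian sketch. It was justified for sub-Gaussian sketches under a stable rank condition by Dereziński et al. (2020), and asymptotically by LeJeune et al. (2024). Dereziński (2023) obtained Gaussian-like behavior for sparse sketches built from leverage scores. Yang (2026b) gave geometric conditions for Gaussian accuracy in the randomized SVD. On the learning side, spectrum-dependent bounds are known for independent random features (Bach 2017), Nyström sampling (Della Vecchia et al. 2024) and adaptive Gaussian or SRHT sketches (Lacotte and Pilanci 2022).

Our proof builds on the barrier method of Batson, Spielman, and Srivastava (2012), in the randomized form of Srivastava and Vershynin (2013). They add one vector at a time and track a scalar potential. We add a whole block at a time and make the entire regularized residual a matrix supermartingale. The one-block estimate resembles the second-moment argument for adaptive sampling (Deshpande et al. 2006). The repeated squaring at the end of the proof has a combinatorial precedent in multilevel hashing (Broder and Karlin 1990).

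## Preliminaries

Let $(\mathbf x,y)\sim\mathcal P$, with $\mathbf x\in\mathbb R^d$ and $\|\mathbf x\|\le R$. The loss $\ell(z,y)\ge0$ is convex and $G$-Lipschitz in $z$, and $\mathrm E\,\ell(0,y)<\infty$. Write

$$\mathcal L(\mathbf w)=\mathrm E_{\mathcal P}[\ell(\mathbf w^\top\mathbf x,y)],\qquad \mathrm{ER}(\mathbf w,\mathbf w_*)=\mathcal L(\mathbf w)-\mathcal L(\mathbf w_*),$$

where $\mathbf w_*$ is any fixed model with $\|\mathbf w_*\|\le B$. An i.i.d. sample gives the data matrix $X=(\mathbf x_1,\dots,\mathbf x_n)$, with singular values $\sigma_1\ge\sigma_2\ge\cdots$.

The random matrices below act on $\mathbb R^N$. We take $N=d$ for oblivious reduction and $N=n$ for NOR.

**Definition 1.** Let $b\ge1$. A random matrix $S$ with $N$ columns is a *$b$-block* if, for all $\mathbf u,\mathbf v\in\mathbb R^N$,

$$\mathrm E\langle S\mathbf u,S\mathbf v\rangle=\langle\mathbf u,\mathbf v\rangle,\qquad \mathrm{Var}\langle S\mathbf u,S\mathbf v\rangle\le\frac{\|\mathbf u\|^2\|\mathbf v\|^2+\langle\mathbf u,\mathbf v\rangle^2}{b}.\tag{1}$$

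An *$(s,b)$-stack* is a matrix $A=s^{-1/2}(S_1^\top,\dots,S_s^\top)^\top$, where the $S_j$ are independent $b$-blocks. We put $m=sb$.

A $b\times N$ matrix with independent $\mathcal N(0,1/b)$ entries satisfies (1) with equality. The next lemma collects standard examples. Its hashing case is the variance computation of Weinberger et al. (2009).

**Lemma 1.** *Each of the following is a $b$-block.*

*(i) $S=\Phi D$, where $\Phi$ has unit columns $\varphi_i$ with $\mathrm E\langle\varphi_i,\varphi_j\rangle^2\le1/b$ for $i\ne j$, and $D$ is a diagonal matrix of 4-wise independent uniform signs, independent of $\Phi$. This includes RH with a 2-universal hash function into $b$ buckets, and SRHT with $b$ independently sampled rows.*

*(ii) Any $S$ with $\mathrm E\|S\mathbf u\|^2=1$ and $\mathrm{Var}\|S\mathbf u\|^2\le1/b$ for all unit vectors $\mathbf u$.*

For RG, RH and SRHT, $m$ is the number of rows of the stack.

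For $K\succeq0$, write $\|\mathbf w\|_K^2=\mathbf w^\top K\mathbf w$. For $\mu\ge0$, define the *residual matrix* $\mathcal R_A^\mu(K)\succeq0$ by

$$\mathbf w^\top\mathcal R_A^\mu(K)\,\mathbf w=\min_{\mathbf v}\ \|\mathbf w-A^\top\mathbf v\|_K^2+\mu\|\mathbf v\|^2.\tag{2}$$

This matrix governs both kinds of reduction. For $K=\mathrm E[\mathbf x\mathbf x^\top]$, it measures how well a reduced model can reproduce the predictions of $\mathbf w$. For $Y=XA^\top$, with $P_Y$ the projection onto the range of $Y$, we have

$$\mathcal R_A^0(X^\top X)=X^\top(I-P_Y)X.\tag{3}$$

For $\theta\ge0$, let $K_\theta=K(I+\theta K)^{-1}$ and $\mathrm{df}_K(\theta)=\theta\operatorname{tr}K_\theta$. If $K$ has eigenvalues $\kappa_1\ge\kappa_2\ge\cdots$, then for every $k$,

$$\mathrm{df}_K(\theta)=\sum_j\frac{\theta\kappa_j}{1+\theta\kappa_j}\le k+\theta\sum_{j>k}\kappa_j.\tag{4}$$

Throughout, $\delta\in(0,1)$ and

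$$L=\lceil\log_2\log_2(4b)\rceil+2\ln\frac{64s}{\delta^2}+\frac{10s}{b}+1,\qquad m'=(s-L)\,b.\tag{5}$$

## Comparison with Gaussian Reduction

In this section we state the main results. All proofs are in the appendix.

### Upper Bound

**Theorem 1.** *Let $A$ be an $(s,b)$-stack. Let $K\succeq0$, $\mu\ge0$ and $\theta>0$ satisfy*

$$m\mu\theta+\mathrm{df}_K(\theta)\le m'.$$

*Then there is an event $\mathcal E$ of probability at least $1-\delta$ such that*

$$\mathrm E\big[\mathbf 1_{\mathcal E}\,\mathcal R_A^\mu(K)\big]\preceq K(I+\theta K)^{-1}.$$

*In particular, if $\operatorname{rank}K\le m'$, then $\mathcal R_A^0(K)=0$ with probability at least $1-\delta$.*

The analysis starts with an artificial ridge of strength $\theta$ and exchanges a part of it for each new block. The next lemma gives the rate of exchange.

**Lemma 2.** *Let $S$ be a $b$-block. Let $H\succeq0$ and $\rho,\gamma\ge0$ satisfy*

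$$\gamma\Big(\rho+\frac{\operatorname{tr}H+\|H\|_2}{b}\Big)\le1.$$

*Then $\mathrm E\,\mathcal R_S^\rho(H)\preceq H_\gamma$. Moreover, there is a random variable $Z\ge0$ with*

$$\operatorname{tr}H-\operatorname{tr}\mathcal R_S^\rho(H)=Z\,(\operatorname{tr}H-\operatorname{tr}H_\gamma),\qquad \mathrm E\,e^{(1-Z)/2}\le1+\frac5b.$$

Conversely, a Gaussian matrix does not beat the bound of Theorem 1.

**Lemma 3.** *Let $\Gamma\in\mathbb R^{r\times N}$ have independent $\mathcal N(0,1/m)$ entries. If $m\mu\theta+\mathrm{df}_K(\theta)\ge r+3$, then $\mathrm E\,\mathcal R_\Gamma^\mu(K)\succeq K_\theta$.*

Combining Theorem 1 and Lemma 3 gives the comparison.

**Theorem 2.** *Let $A$ be an $(s,b)$-stack, and let $\Gamma$ be as in Lemma 3 with $r\le m'-3$. For every $K\succeq0$ and $\mu\ge0$, there is an event $\mathcal E$ of probability at least $1-\delta$ such that*

$$\mathrm E\big[\mathbf 1_{\mathcal E}\,\mathcal R_A^\mu(K)\big]\preceq\mathrm E\,\mathcal R_\Gamma^\mu(K).$$

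**Remark:** This is a matrix inequality, so it compares the two reductions for each target $\mathbf w$, and the event does not depend on $\mathbf w$. Some exceptional event is needed, because RH can annihilate a given vector with positive probability.

When $s\le b$, we have $m'\ge(1-\epsilon)m$ as soon as

$$s\ge C\epsilon^{-1}\big(\log\log(4m)+\log(2/(\epsilon\delta))\big),$$

where $C$ is a universal constant. Thus, for fixed $\delta$, the lost fraction of the dimension tends to zero whenever $s/\log\log m\to\infty$. If there are many small blocks, they can first be merged, since a $(g,b)$-stack is itself a $gb$-block.

### Lower Bound

The doubly logarithmic term in $L$ is necessary, even for a standard universal hash family with fully independent signs.

**Theorem 3.** *Let $b=2^t$ with an integer $t\ge2$, and let $1\le s\le\log_2t-\log_2\log_2t-3$. There are an $(s,b)$-stack $A$ of RH blocks with 2-universal hash functions and a coordinate projection $K$ of rank at most $b/t$ such that*

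$$\Pr\big[\operatorname{tr}\mathcal R_A^0(K)\ge1\big]\ge1-2e^{-2\sqrt b}.$$

**Remark:** On this instance a single Gaussian block has zero residual almost surely. Hence Theorems 1 and 2 become false if $L$ is replaced by $\log_2\log_2b-\log_2\log_2\log_2b-5$. For fixed $\delta$ and $s=O(\log\log b)$, the value in (5) is $\log_2\log_2b+O(\log\log\log b)$. The leading term is therefore optimal, including its constant.

## Oblivious Randomized Reduction

Let $A$ be an $(s,b)$-stack on $\mathbb R^d$, independent of the sample. Consider

$$\widehat{\mathbf v}_n=\arg\min_{\mathbf v}\frac1n\sum_{i=1}^n\ell(\mathbf v^\top A\mathbf x_i,y_i)+\frac\lambda2\|\mathbf v\|^2.$$

**Theorem 4.** *Let $\kappa_1\ge\kappa_2\ge\cdots$ be the eigenvalues of $\Sigma=\mathrm E[\mathbf x\mathbf x^\top]$. Suppose that $s\ge2L$, $k\le m/8$ and $\sum_{j>k}\kappa_j\le\tau$, where $\tau>0$. Put $\lambda=GR/(B\sqrt n)$. There is an event $\mathcal E$, determined by $A$ and of probability at least $1-\delta$, such that*

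$$\mathrm E\big[\mathbf 1_{\mathcal E}\,\mathrm{ER}(A^\top\widehat{\mathbf v}_n,\mathbf w_*)\big]\le GB\sqrt{\frac{8\tau}{m}}+\frac{4GRB}{\sqrt n}.$$

**Remark:** For fixed $\delta$ and large $m$, the condition $s\ge2L$ holds with $s=O(\log\log m)$. If the data have rank $r\le m/8$, then $\tau$ can be arbitrarily small and the bound is $O(1/\sqrt n)$. The term $\sqrt{r/m}$ in Proposition 1 of Xu et al. (2017) is absent.

For the squared loss, with $\mathbf w_*$ the risk minimizer, the best excess risk in the reduced space is exactly $\mathbf w_*^\top\mathcal R_A^0(\Sigma)\mathbf w_*$. Theorem 2 then compares any stack with Gaussian reduction for each distribution separately.

**Remark:** The theorem also covers implicit feature spaces. The recursive CountSketch and TensorSketch map of Ahle et al. (2020), of degree $q$ and with $r\ge q$ rows, satisfies Lemma 1(ii) with $b=\Omega(r/q)$. It can be applied to $\mathbf x^{\otimes q}$ in time $O(q(\mathrm{nnz}(\mathbf x)+r\log r))$. Theorem 4 therefore holds for the polynomial kernel with $O(qm)$ features, which is linear in $k$. Their embedding theorem for this map needs a number of features that is quadratic in the effective dimension.

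## Non-Oblivious Randomized Reduction

Now let $A$ be an $(s,b)$-stack on $\mathbb R^n$, independent of the sample. Put $\Omega=A^\top$, $Y=X\Omega$ and

$$F(\mathbf w)=\frac1n\sum_{i=1}^n\ell(\mathbf w^\top\mathbf x_i,y_i)+\frac\lambda2\|\mathbf w\|^2.$$

Let $\mathbf w_n$ minimize $F$ over $\mathbb R^d$. The NOR algorithm of Xu et al. (2017) computes the minimizer $\widehat{\mathbf w}_n$ of $F$ over the range of $Y$.

### Excess Risk Bound

We first bound the optimization error.

**Lemma 4.** *Fix the sample. Suppose that $k<m'$ and $\sum_{j>k}\sigma_j^2\le n\tau$, where $\tau>0$. There is an event $\mathcal E$ of probability at least $1-\delta$ over $\Omega$ such that*

$$\mathrm E_\Omega\big[\mathbf 1_{\mathcal E}\,(F(\widehat{\mathbf w}_n)-F(\mathbf w_n))\big]\le\frac{2G^2\tau}{\lambda(m'-k)}.$$

As Xu et al. do, we pass to the excess risk with the following result. Write $\bar F(\mathbf w)=\mathcal L(\mathbf w)+\frac\lambda2\|\mathbf w\|^2$.

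**Lemma 5** (Sridharan, Shalev-Shwartz, and Srebro 2008, Theorem 1 with $a=1$). *With probability at least $1-\delta$ over the sample, every $\mathbf w$ satisfies*

$$\bar F(\mathbf w)-\min\bar F\le2(F(\mathbf w)-F(\mathbf w_n))+\frac{16G^2R^2(32+\ln(1/\delta))}{\lambda n}.$$

**Theorem 5.** *Fix $k<m'$ and $\tau>0$, and put*

$$\Lambda=\frac{4\tau}{m'-k}+\frac{16R^2(32+\ln(1/\delta))}{n},\qquad\lambda=\frac{G\sqrt{2\Lambda}}{B}.$$

*With probability at least $1-\delta$ over the sample, the following holds. If $\sum_{j>k}\sigma_j^2\le n\tau$, then for the event $\mathcal E$ of Lemma 4,*

$$\mathrm E_\Omega\big[\mathbf 1_{\mathcal E}\,\mathrm{ER}(\widehat{\mathbf w}_n,\mathbf w_*)\big]\le GB\sqrt{\frac{8\tau}{m'-k}}+GRB\sqrt{\frac{32(32+\ln(1/\delta))}{n}}.$$

**Remark:** This single statement covers stacks of RG, SRHT and RH blocks with $m=O(k)$. The error has no factor of $\log n$ or $\log k$. Theorems 4 and 5 have the same form, so this dependence on the spectrum does not require a data-dependent subspace.

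### Matrix Approximation Error

Let $[P_YX]_k$ denote a best rank-$k$ approximation of $P_YX$.

**Theorem 6.** *For every matrix $X$ and every $k<m'$, there is an event $\mathcal E$ of probability at least $1-\delta$ such that*

$$\mathrm E\Big[\mathbf 1_{\mathcal E}\Big(\|X-[P_YX]_k\|_F^2-\sum_{j>k}\sigma_j^2\Big)\Big]\le\frac{k}{m'-k}\sum_{j>k}\sigma_j^2.$$

**Remark:** For a Gaussian $\Omega$, the mean of $\|X-P_YX\|_F^2$ is at most $1+k/(m-k-1)$ times the optimal rank-$k$ error (Halko, Martinsson, and Tropp 2011). Over matrices of unbounded rank, no full-rank random $\Omega$ has a smaller worst-case ratio (Epperly and Webber 2026, Theorem 3.3). Outside the exceptional event, every stack attains this ratio with $m-1$ replaced by $m'$.

For RH and fixed $\delta$, relative error $1+\epsilon$ thus needs $m=O(k/\epsilon)$ columns, $O(\mathrm{nnz}(X)\log\log m)$ operations to form $Y$, and $O(\log n\log\log m)$ random bits. One block cannot achieve this. The one-block option in Theorem 5 of Xu et al. (2017) needs $k^2$ in place of $k$, since otherwise two of $k$ orthogonal columns are likely to share a bucket.

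## Conclusions

A variance bound on inner products, together with about $\log_2\log_2 b$ spare blocks, gives a randomized reduction the accuracy of a Gaussian one on every instance. That number of spare blocks is necessary in general.

The result has limits. It controls each fixed target in mean square and does not give a spectral norm bound of the Gaussian order. It does not cover uniform sampling, which violates (1), or sketch-and-solve least squares. The lower-order terms of $L$ amount to about thirty blocks for $\delta=0.1$, so it does not explain stacks of only four or eight blocks.

## References

Ahle, T. D.; Kapralov, M.; Knudsen, J. B. T.; Pagh, R.; Velingker, A.; Woodruff, D. P.; and Zandieh, A. 2020. Oblivious sketching of high-degree polynomial kernels. In *SODA*.

Bach, F. 2017. On the equivalence between kernel quadrature rules and random feature expansions. *JMLR* 18.

Batson, J.; Spielman, D. A.; and Srivastava, N. 2012. Twice-Ramanujan sparsifiers. *SIAM J. Comput.* 41.

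Beretta, L.; Bombari, S.; Glasgow, M.; Meyer, R. A.; Shin, K.; and Woodruff, D. P. 2026. Optimal injectivity of the SparseStack. arXiv:2611.12867.

Broder, A. Z., and Karlin, A. R. 1990. Multilevel adaptive hashing. In *SODA*.

Camaño, C.; Epperly, E. N.; Meyer, R. A.; and Tropp, J. A. 2025. Faster linear algebra algorithms with structured random matrices. arXiv:2508.21189.

Della Vecchia, A.; De Vito, E.; Mourtada, J.; and Rosasco, L. 2024. The Nyström method for convex loss functions. arXiv:2006.10016.

Dereziński, M. 2023. Algorithmic Gaussianization through sketching: Converting data into sub-Gaussian random designs. In *COLT*.

Dereziński, M.; Liang, F.; Liao, Z.; and Mahoney, M. W. 2020. Precise expressions for random projections: Low-rank approximation and randomized Newton. In *NeurIPS*.

Deshpande, A.; Rademacher, L.; Vempala, S.; and Wang, G. 2006. Matrix approximation and projective clustering via volume sampling. *Theory of Computing* 2.

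Epperly, E. N., and Webber, R. J. 2026. Sharp analysis of sketched least squares and randomized low-rank approximation. arXiv:2605.19096.

Halko, N.; Martinsson, P.-G.; and Tropp, J. A. 2011. Finding structure with randomness. *SIAM Review* 53.

Heidary, D. 2026. SparseStack is an optimal oblivious subspace embedding. arXiv:2609.02978.

Huang, H.; Rudelson, M.; and Tikhomirov, K. 2026. Well-invertible column subsets of sparse matrices are rare. arXiv:2607.05384.

Lacotte, J., and Pilanci, M. 2022. Adaptive and oblivious randomized subspace methods for high-dimensional optimization: Sharp analysis and lower bounds. arXiv:2012.07054.

LeJeune, D.; Patil, P.; Javadi, H.; Baraniuk, R. G.; and Tibshirani, R. J. 2024. Asymptotics of the sketched pseudoinverse. *SIAM J. Math. Data Sci.* 6.

Sridharan, K.; Shalev-Shwartz, S.; and Srebro, N. 2008. Fast rates for regularized objectives. In *NIPS*.

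Srivastava, N., and Vershynin, R. 2013. Covariance estimation for distributions with $2+\varepsilon$ moments. *Ann. Probab.* 41.

Townsend, A., and Wang, C. 2026. Oblivious subspace injection is not enough for relative error. arXiv:2604.10215.

Tropp, J. A. 2025. Comparison theorems for the minimum eigenvalue of a random positive-semidefinite matrix. arXiv preprint.

Tropp, J. A. 2026. Comparison theorems for the extreme eigenvalues of a random symmetric matrix. arXiv:2603.04365.

Weinberger, K.; Dasgupta, A.; Langford, J.; Smola, A.; and Attenberg, J. 2009. Feature hashing for large scale multitask learning. In *ICML*.

Xu, Y.; Yang, H.; Zhang, L.; and Yang, T. 2017. Efficient non-oblivious randomized reduction for risk minimization with improved excess risk guarantee. In *AAAI*. arXiv:1612.01663.

Yang, Y. 2026a. Subspace embeddings with the rerandomized SRHT. arXiv:2609.13946.

Yang, Y. 2026b. When do sketches achieve Gaussian accuracy in randomized SVD? A geometric perspective. arXiv:2611.40805.

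## Appendix

### Proof of Lemma 1

(i) Let $\varepsilon_i$ be the signs. Since the columns of $\Phi$ have unit length,

$$\langle S\mathbf u,S\mathbf v\rangle-\langle\mathbf u,\mathbf v\rangle=\sum_{i<j}\varepsilon_i\varepsilon_j\langle\varphi_i,\varphi_j\rangle(u_iv_j+u_jv_i).$$

The products $\varepsilon_i\varepsilon_j$ are centered and orthonormal. The sum therefore has mean zero and variance at most

$$\frac1{2b}\sum_{i,j}(u_iv_j+u_jv_i)^2=\frac{\|\mathbf u\|^2\|\mathbf v\|^2+\langle\mathbf u,\mathbf v\rangle^2}{b}.$$

For RH, $\mathrm E\langle\varphi_i,\varphi_j\rangle^2$ is the collision probability, which is at most $1/b$. For SRHT, $\langle\varphi_i,\varphi_j\rangle$ is an average of $b$ independent uniform signs.

(ii) Let $\mathbf u,\mathbf v$ be unit vectors, and write $4\langle S\mathbf u,S\mathbf v\rangle=\|S(\mathbf u+\mathbf v)\|^2-\|S(\mathbf u-\mathbf v)\|^2$. This gives unbiasedness. It also bounds the standard deviation of $\langle S\mathbf u,S\mathbf v\rangle$ by $(\|\mathbf u+\mathbf v\|^2+\|\mathbf u-\mathbf v\|^2)/(4\sqrt b)=1/\sqrt b$. ∎

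### Proof of Lemma 2

The trace identity is asserted, and used, only for $\gamma>0$. For $\gamma=0$, the matrix inequality follows from $\mathcal R_S^\rho(H)\preceq H$. For $H=0$, both claims hold with $Z=1$. Assume now that $\gamma>0$ and $H\ne0$.

Put $M=S^\top S$, so that $\mathrm EM=I$. Write $H=\sum_ih_i\mathbf e_i\mathbf e_i^\top$ in an orthonormal eigenbasis. By (1),

$$\mathrm E\,\mathbf u^\top MHM\mathbf u=\sum_ih_i\,\mathrm E(\mathbf e_i^\top M\mathbf u)^2\le\|\mathbf u\|_H^2+\frac{\|\mathbf u\|^2\operatorname{tr}H+\|\mathbf u\|_H^2}{b}.$$

The hypothesis on $\gamma$ then gives

$$\mathrm E[MHM+\rho M]\preceq H+\gamma^{-1}I.\tag{6}$$

Let $T=\gamma H_\gamma$. This matrix commutes with $H$ and satisfies $T(H+\gamma^{-1}I)=H$ and $H-HT=H_\gamma$. For any real $c$, substituting $\mathbf v=cST\mathbf w$ in (2) gives

$$\mathcal R_S^\rho(H)\preceq H-c\,(HMT+TMH)+c^2\,T(MHM+\rho M)T.\tag{7}$$

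Take $c=1$ and apply (6). We obtain $\mathrm E\,\mathcal R_S^\rho(H)\preceq H-2HT+HT=H_\gamma$.

For the second claim, note that $\operatorname{tr}(HT)=\operatorname{tr}H-\operatorname{tr}H_\gamma>0$, and define

$$Z=\frac{\operatorname{tr}H-\operatorname{tr}\mathcal R_S^\rho(H)}{\operatorname{tr}(HT)},\qquad\nu=\frac{\operatorname{tr}(HTM)}{\operatorname{tr}(HT)},\qquad\xi=\frac{\operatorname{tr}[T(MHM+\rho M)T]}{\operatorname{tr}(HT)}.$$

All three are nonnegative, and $\mathrm E\xi\le1$ by (6). The variable $\nu$ is a convex combination of the variables $\|S\mathbf e_i\|^2$. Hence $\mathrm E\nu=1$ and $\mathrm{Var}\,\nu\le2/b$.

The trace of (7) says that $Z\ge2c\nu-c^2\xi$ for every $c$, so $\nu^2\le Z\xi$. Put $f=e^{(1-Z)/2}\le\sqrt e$. Since $Ze^{1-Z}\le1$, we have $f^2\nu^2\le\xi$. Therefore

$$\begin{aligned}f&=f\nu+(1-\nu)+(f\nu-1)(1-\nu)+f(1-\nu)^2\\&\le f\nu+\tfrac12(f\nu-1)^2+(1-\nu)+(\tfrac12+f)(1-\nu)^2\\&\le\tfrac12(1+\xi)+(1-\nu)+(\tfrac12+\sqrt e)(1-\nu)^2.\end{aligned}$$

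Taking expectations gives $\mathrm Ef\le1+(1+2\sqrt e)/b\le1+5/b$. ∎

### Proof of Theorem 1

We use three facts about a matrix $H\succeq0$:

$$(H_z)_\gamma=H_{z+\gamma},\qquad H_{z'}\preceq\frac z{z'}H_z\quad(0<z'\le z),\qquad\mathcal R_S^\rho(H_z)=\big(\mathcal R_S^\rho(H)\big)_z.\tag{8}$$

The first two are checked on eigenvalues. For the third, when $z>0$, write

$$\mathbf w^\top H_z\mathbf w=\min_{\mathbf u}\|\mathbf w-\mathbf u\|_H^2+\|\mathbf u\|^2/z$$

and exchange this minimization with the one in (2).

Put $\rho=s\mu$, $K^{(0)}=K$ and $K^{(j)}=\mathcal R_{S_j}^\rho(K^{(j-1)})$. Rescaling $\mathbf v$ by $\sqrt s$ and minimizing one block at a time shows that $K^{(s)}=\mathcal R_A^\mu(K)$. Let $\mathrm E_{j-1}$ denote expectation conditional on $S_1,\dots,S_{j-1}$.

**Step 1: the barrier.** We define random numbers $\theta=z_0\ge z_1\ge\dots\ge z_s\ge0$, together with

$$C_j=(K^{(j)})_{z_j},\qquad\phi_j=z_j\Big(\rho+\frac{\operatorname{tr}C_j}{b}\Big).$$

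The hypothesis of the theorem says that $\phi_0\le s-L$. Call step $j$ *active* if $\phi_{j-1}>1/(4b)$. In an active step, set

$$\psi_j=\phi_{j-1}+\min(\phi_{j-1},1),\qquad z_j=\frac{\psi_j}{1+\psi_j}\,z_{j-1}.$$

In any other step, set $z_j=0$. Thus $z_j$ is determined by $S_1,\dots,S_{j-1}$.

**Step 2: $C_j$ is a matrix supermartingale.** Fix $j$. Abbreviate $z=z_{j-1}$, $z'=z_j$, $C=C_{j-1}$, $\phi=\phi_{j-1}$ and $\psi=\psi_j$. Put $H=(K^{(j-1)})_{z'}$ and $\gamma=z-z'$. By (8),

$$C_j=\mathcal R_{S_j}^\rho(H),\qquad C=H_\gamma.$$

We check the hypothesis of Lemma 2.

In an active step, $H\preceq(z/z')C$. Also $z\|C\|_2/b\le\min(\phi,1)$, because $z\|C\|_2\le1$ and $b\ge1$. Hence

$$\rho+\frac{\operatorname{tr}H+\|H\|_2}{b}\le\frac1{z'}\Big(\phi+\frac{z\|C\|_2}{b}\Big)\le\frac{\psi}{z'}=\frac1\gamma.$$

In any other step, $\gamma=z$ and $z\|C\|_2\le b\phi\le1/4$. Then $H=C(I-zC)^{-1}\preceq\frac43C$, and

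$$\gamma\Big(\rho+\frac{\operatorname{tr}H+\|H\|_2}{b}\Big)\le\frac83\,\phi\le1.$$

In both cases Lemma 2 gives $\mathrm E_{j-1}C_j\preceq C_{j-1}$.

Let $\mathcal E=\{z_s=0\}$. On this event $C_s=\mathcal R_A^\mu(K)$. Since $C_s\succeq0$ always,

$$\mathrm E[\mathbf 1_{\mathcal E}\,\mathcal R_A^\mu(K)]\preceq\mathrm E\,C_s\preceq C_0=K_\theta.$$

It remains to show that $\Pr(\mathcal E)\ge1-\delta$.

**Step 3: the decrease of $\phi_j$.** Consider an active step, and put

$$\phi^-=z'\Big(\rho+\frac{\operatorname{tr}H}{b}\Big),\qquad\phi^\circ=z'\Big(\rho+\frac{\operatorname{tr}C}{b}\Big)=\frac{\phi\psi}{1+\psi}.$$

Since $C\preceq H\preceq(z/z')C$, we have $\phi^\circ\le\phi^-\le\phi$. Lemma 2 gives $\phi_j=\phi^--Z(\phi^--\phi^\circ)$. Equivalently,

$$\phi-\phi_j=(\phi-\phi^\circ)Z_j,\qquad Z_j=1-p+pZ,\qquad p=\frac{\phi^--\phi^\circ}{\phi-\phi^\circ}\in[0,1].$$

The number $p$ is determined by the earlier blocks. Also $\phi-\phi^\circ=\phi/(1+\psi)\ge\phi/(2+\phi)$. By convexity of the exponential, we conclude that

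$$\phi_{j-1}-\phi_j\ge\frac{\phi_{j-1}}{2+\phi_{j-1}}Z_j,\qquad Z_j\ge0,\qquad\mathrm E_{j-1}e^{(1-Z_j)/2}\le1+\frac5b.\tag{9}$$

Step 2 gives $\mathrm E_{j-1}\phi_j\le\phi^\circ$. Since $\psi\le2\phi$, it follows that

$$\mathrm E_{j-1}\phi_j\le2\phi_{j-1}^2.\tag{10}$$

In a step that is not active, $\phi_j=0$, so (9) and (10) hold with $Z_j=1$.

**Step 4: the barrier reaches zero.** Let $J=\lceil\log_2\log_2(4b)\rceil$ and $j_0=s-1-J$. From $\phi_0\le s-L$ we get

$$j_0\ge\phi_0+2\ln\frac{64s}{\delta^2}+\frac{10s}{b}.\tag{11}$$

By (9), $\mathrm E\exp\big(\frac12\sum_{j\le j_0}(1-Z_j)\big)\le e^{5s/b}$. By Markov's inequality, with probability at least $1-\delta/2$,

$$\sum_{j\le j_0}Z_j\ge j_0-\frac{10s}{b}-2\ln\frac2\delta.\tag{12}$$

By (10), Markov's inequality and a union bound, with probability at least $1-\delta/2$,

$$\phi_{j_0+i}\le\frac{2^{i+2}}{\delta}\,\phi_{j_0+i-1}^2\qquad(1\le i\le J).\tag{13}$$

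Suppose that (12) and (13) hold and that $z_s>0$. Then all $s$ steps are active, so $\phi_j>1/(4b)$ for every $j\le s-1$.

The function $\Psi(\phi)=\phi+2\ln\phi$ is concave, with derivative $(2+\phi)/\phi$. By (9), $\Psi(\phi_j)\le\Psi(\phi_{j-1})-Z_j$ for $j\le j_0$. Using (11), (12) and $\phi_0\le s$, we obtain

$$2\ln\phi_{j_0}\le\Psi(\phi_{j_0})\le\phi_0+2\ln s-j_0+\frac{10s}{b}+2\ln\frac2\delta\le2\ln\frac{\delta}{32}.$$

Put $a_i=2^{i+4}\phi_{j_0+i}/\delta$. Then $a_0\le1/2$, and (13) says that $a_i\le a_{i-1}^2$. Hence

$$\phi_{s-1}\le a_J\le2^{-2^J}\le\frac1{4b},$$

a contradiction. This proves $\Pr(\mathcal E)\ge1-\delta$.

Finally, let $\mu=0$ and $\operatorname{rank}K\le m'$. Then every $\theta>0$ satisfies the hypothesis. Since $K_\theta\preceq I/\theta$, for every $\eta>0$ we have

$$\Pr[\operatorname{tr}\mathcal R_A^0(K)>\eta]\le\delta+\frac{N}{\theta\eta}.$$

Let $\theta\to\infty$ and then $\eta\to0$. ∎

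### Proof of Lemma 3

It suffices to treat $\mu>0$. Indeed, a hypothesis that holds at $\mu=0$ holds for all $\mu>0$, and $\mathcal R_\Gamma^\mu(K)\preceq K$ decreases to $\mathcal R_\Gamma^0(K)$ as $\mu\downarrow0$.

By rotation invariance, assume that $K=\operatorname{diag}(\kappa_i)$. Let $\mathbf g_i\sim\mathcal N(0,I_r)$ be the columns of $\sqrt m\,\Gamma$. Put

$$\beta=m\mu,\qquad Q=\Big(\beta I+\sum_i\kappa_i\mathbf g_i\mathbf g_i^\top\Big)^{-1},\qquad t=\operatorname{tr}Q,\qquad h(u)=\beta u+\mathrm{df}_K(u).$$

We first prove that

$$h(\mathrm E\,t)\le r+\tfrac32.\tag{14}$$

Let $p_i(t)=\kappa_it/(1+\kappa_it)$. Differentiating with respect to $\mathbf g_i$ gives

$$\operatorname{div}(Q\mathbf g_i)=t-t\kappa_i\,\mathbf g_i^\top Q\mathbf g_i-\kappa_i\,\mathbf g_i^\top Q^2\mathbf g_i,\qquad\nabla t=-2\kappa_iQ^2\mathbf g_i.$$

Apply Gaussian integration by parts to the field $p_i(t)Q\mathbf g_i$. This is legitimate because $Q\preceq I/\beta$. Using $p_i(t)(1+\kappa_it)=\kappa_it$, we get

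$$\mathrm E[t\,\kappa_i\mathbf g_i^\top Q\mathbf g_i]=\mathrm E\big[t\,p_i(t)-p_i(t)\,\kappa_i\mathbf g_i^\top Q^2\mathbf g_i-2p_i'(t)\,\kappa_i\mathbf g_i^\top Q^3\mathbf g_i\big].$$

We have $p_i\le1$ and $p_i'(t)\le1/(4t)$. Since $\sum_i\kappa_i\mathbf g_i\mathbf g_i^\top=Q^{-1}-\beta I$, we also have

$$\sum_i\kappa_i\mathbf g_i^\top Q\mathbf g_i=r-\beta t,\qquad\sum_i\kappa_i\mathbf g_i^\top Q^2\mathbf g_i\le t,\qquad\sum_i\kappa_i\mathbf g_i^\top Q^3\mathbf g_i\le t^2.$$

Summing over $i$ gives $\mathrm E[t\,h(t)]\le(r+\frac32)\,\mathrm E\,t$. The function $u\mapsto u\,h(u)$ is convex, so Jensen's inequality yields (14).

Let $Q_i$ be defined like $Q$ with the $i$-th term omitted. Omitting a term lowers $h$ by at most $1$. Applying (14) to the smaller system gives

$$h(\mathrm E\operatorname{tr}Q_i)\le r+\tfrac52<h(\theta).$$

Since $h$ is increasing, $\mathrm E\operatorname{tr}Q_i\le\theta$.

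Solving (2) shows that the $(i,j)$ entry of $\mathcal R_\Gamma^\mu(K)$ is $\kappa_i\mathbf 1_{i=j}-\kappa_i\kappa_j\mathbf g_i^\top Q\mathbf g_j$. The off-diagonal entries have mean zero, by the symmetry $\mathbf g_i\mapsto-\mathbf g_i$. For the diagonal entries, the Sherman–Morrison formula and Jensen's inequality give

$$\mathrm E\,[\mathcal R_\Gamma^\mu(K)]_{ii}=\mathrm E\,\frac{\kappa_i}{1+\kappa_i\mathbf g_i^\top Q_i\mathbf g_i}\ge\frac{\kappa_i}{1+\kappa_i\mathrm E\operatorname{tr}Q_i}\ge\frac{\kappa_i}{1+\kappa_i\theta}.\qquad∎$$

### Proof of Theorem 2

If $\mu=0$ and $\operatorname{rank}K\le m'$, take $\mathcal E=\{\mathcal R_A^0(K)=0\}$ and use the last statement of Theorem 1.

Otherwise, the continuous function $\theta\mapsto m\mu\theta+\mathrm{df}_K(\theta)$ starts at zero and eventually exceeds $m'$. Choose $\theta>0$ at which it equals $m'$. Theorem 1 and Lemma 3 give

$$\mathrm E[\mathbf 1_{\mathcal E}\,\mathcal R_A^\mu(K)]\preceq K_\theta\preceq\mathrm E\,\mathcal R_\Gamma^\mu(K).\qquad∎$$

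### Proof of Theorem 3

Index the $N=2b$ coordinates by $\mathbb F_2^{t+1}$. For block $j$, draw a uniform nonzero $a_j\in\mathbb F_2^{t+1}$ and use the $b$ pairs $\{i,i+a_j\}$ as buckets. Two distinct coordinates collide with probability $1/(2b-1)\le1/b$. Use independent uniform signs $\varepsilon_j(i)$. By Lemma 1, these blocks form an $(s,b)$-stack.

Independently, form a set $U$ by including each coordinate with probability $\eta=1/(4t)$. Let $V$ be the span of $a_1,\dots,a_s$, so that $|V|\le2^s$. Call a coset $W$ of $V$ *cancelling* if $W\subseteq U$ and $\varepsilon_j(i)=-\varepsilon_j(i+a_j)$ for all $i\in W$ and all $j$.

Given $a_1,\dots,a_s$, the $2b/|V|$ cosets are cancelling independently, each with probability $(\eta2^{-s/2})^{|V|}$. The assumption on $s$ gives $\log_2t\ge4$ and $2^s\le t/(8\log_2t)$. Hence

$$s+2^s\big(\log_2(4t)+s/2\big)\le2^s\cdot4\log_2t\le t/2.$$

The conditional expected number of cancelling cosets is therefore at least

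$$2b\cdot2^{-s}(\eta2^{-s/2})^{2^s}\ge2\sqrt b.$$

So the probability that there is none is at most $e^{-2\sqrt b}$.

By Markov's inequality, $|U|\le b/t$ with probability at least $1/2$. We can therefore fix a set $U$ with $|U|\le b/t$ for which a cancelling coset exists with probability at least $1-2e^{-2\sqrt b}$. Let $K$ be the projection onto the coordinates in $U$.

Let $\mathbf w$ be the normalized indicator vector of a cancelling coset. Then $K\mathbf w=\mathbf w$ and $A\mathbf w=0$. For every $\mathbf v$,

$$\|\mathbf w-A^\top\mathbf v\|_K\ge\langle\mathbf w,\mathbf w-A^\top\mathbf v\rangle=1.$$

Hence $\operatorname{tr}\mathcal R_A^0(K)\ge1$. ∎

### Proof of Theorem 4

Take $K=\Sigma$, $\theta=m/(8\tau)$ and $\mu=1/(4\theta)$. By (4),

$$m\mu\theta+\mathrm{df}_\Sigma(\theta)\le\frac m4+\frac m8+\frac m8\le m'.$$

Let $\mathbf v_*$ attain the minimum in (2) for $\mathbf w=\mathbf w_*$. It depends on $A$ and not on the sample. Theorem 1 and $\Sigma_\theta\preceq I/\theta$ give

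$$\mathrm E\big[\mathbf 1_{\mathcal E}\|\mathbf w_*-A^\top\mathbf v_*\|_\Sigma^2\big]\le\frac{8\tau B^2}{m},\qquad\mathrm E\big[\mathbf 1_{\mathcal E}\|\mathbf v_*\|^2\big]\le4B^2.\tag{15}$$

Now fix $A$ and use the standard stability argument. Replace $(\mathbf x_i,y_i)$ by an independent copy $(\mathbf x_i',y_i')$, and call the new minimizer $\widehat{\mathbf v}^{(i)}$. Strong convexity gives

$$\|\widehat{\mathbf v}^{(i)}-\widehat{\mathbf v}_n\|\le\frac{G(\|A\mathbf x_i\|+\|A\mathbf x_i'\|)}{\lambda n}.$$

The expected difference between the risk and the empirical risk of $\widehat{\mathbf v}_n$ equals

$$\mathrm E\big[\ell(\widehat{\mathbf v}^{(i)\top}A\mathbf x_i,y_i)-\ell(\widehat{\mathbf v}_n^\top A\mathbf x_i,y_i)\,\big|\,A\big]\le\frac{2G^2\,\mathrm E_{\mathbf x}\|A\mathbf x\|^2}{\lambda n}.$$

Compare $\widehat{\mathbf v}_n$ with $\mathbf v_*$ in the empirical objective, and use $\mathcal L(A^\top\mathbf v_*)-\mathcal L(\mathbf w_*)\le G\|\mathbf w_*-A^\top\mathbf v_*\|_\Sigma$. This gives

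$$\mathrm E\big[\mathrm{ER}(A^\top\widehat{\mathbf v}_n,\mathbf w_*)\,\big|\,A\big]\le G\|\mathbf w_*-A^\top\mathbf v_*\|_\Sigma+\frac\lambda2\|\mathbf v_*\|^2+\frac{2G^2\,\mathrm E_{\mathbf x}\|A\mathbf x\|^2}{\lambda n}.$$

Multiply by $\mathbf 1_{\mathcal E}$ and average over $A$. By (15), the Cauchy–Schwarz inequality and $\mathrm E\|A\mathbf x\|^2\le R^2$, the result is at most

$$GB\sqrt{\frac{8\tau}{m}}+2\lambda B^2+\frac{2G^2R^2}{\lambda n}.$$

Substituting $\lambda$ completes the proof. ∎

### Proof of Lemma 4

By optimality, $\lambda\mathbf w_n=-X\alpha/n$ for some $\alpha$ with $\|\alpha\|_\infty\le G$. Thus $\mathbf w_n=X\mathbf c$ with $\|\mathbf c\|^2\le G^2/(\lambda^2n)$.

Put $\zeta=(m'-k)/(n\tau)$ and $K=\zeta^2(X^\top X)^2+\zeta X^\top X$. Since $(u^2+u)/(1+u+u^2)\le\min(1,u)$ for $u\ge0$,

$$\mathrm{df}_K(1)\le k+\zeta\sum_{j>k}\sigma_j^2\le m'.$$

Apply Theorem 1 with $\theta=1$ and $\mu=0$. Let $\mathbf v$ minimize $\|\mathbf c-\Omega\mathbf v\|_K$, and put $\mathbf e=Y\mathbf v-\mathbf w_n$. Since $K(I+K)^{-1}\preceq I$,

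$$\mathrm E\big[\mathbf 1_{\mathcal E}\big(\zeta^2\|X^\top\mathbf e\|^2+\zeta\|\mathbf e\|^2\big)\big]\le\|\mathbf c\|^2\le\frac{G^2}{\lambda^2n}.\tag{16}$$

Moving from $\mathbf w_n$ to $Y\mathbf v$ increases the empirical loss by at most $G\|X^\top\mathbf e\|/\sqrt n$. The term $\lambda\langle\mathbf w_n,\mathbf e\rangle=-\langle\alpha,X^\top\mathbf e\rangle/n$ obeys the same bound. Since $F(\widehat{\mathbf w}_n)\le F(Y\mathbf v)$,

$$\begin{aligned}F(\widehat{\mathbf w}_n)-F(\mathbf w_n)&\le\frac{2G}{\sqrt n}\|X^\top\mathbf e\|+\frac\lambda2\|\mathbf e\|^2\\&\le\frac{G^2}{\lambda n\zeta}+\frac\lambda\zeta\big(\zeta^2\|X^\top\mathbf e\|^2+\zeta\|\mathbf e\|^2\big).\end{aligned}$$

Multiplying by $\mathbf 1_{\mathcal E}$ and using (16) gives the bound $2G^2/(\lambda n\zeta)$, as claimed. ∎

### Proof of Theorem 5

Fix a sample for which the conclusion of Lemma 5 holds and $\sum_{j>k}\sigma_j^2\le n\tau$. We have

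$$\mathrm{ER}(\widehat{\mathbf w}_n,\mathbf w_*)\le\bar F(\widehat{\mathbf w}_n)-\min\bar F+\frac{\lambda B^2}{2}.$$

By Lemmas 4 and 5,

$$\mathrm E_\Omega\big[\mathbf 1_{\mathcal E}\,\mathrm{ER}(\widehat{\mathbf w}_n,\mathbf w_*)\big]\le\frac{\lambda B^2}{2}+\frac{G^2\Lambda}{\lambda}=GB\sqrt{2\Lambda}.$$

The claim follows from $\sqrt{u+v}\le\sqrt u+\sqrt v$. ∎

### Proof of Theorem 6

Put $\Delta=\sum_{j>k}\sigma_j^2$. If $\Delta=0$, the claim follows from (3) and the last statement of Theorem 1.

Otherwise, take $K=X^\top X$, $\mu=0$ and $\theta=(m'-k)/\Delta$. These satisfy the hypothesis of Theorem 1, by (4).

Let $V_1$ contain the top $k$ right singular vectors of $X$. Among matrices of rank at most $k$ with columns in the range of $Y$, the closest to $X$ in Frobenius norm is $[P_YX]_k$. Hence, by (3),

$$\|X-[P_YX]_k\|_F^2\le\|X-P_YXV_1V_1^\top\|_F^2=\Delta+\operatorname{tr}\big(V_1^\top\mathcal R_A^0(K)V_1\big).$$

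By Theorem 1, the last term multiplied by $\mathbf 1_{\mathcal E}$ has expectation at most

$$\operatorname{tr}(V_1^\top K_\theta V_1)\le\frac k\theta=\frac{k\Delta}{m'-k}.\qquad∎$$
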